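# Convex Losses for Meta-Learning with Generalized Ridge Regression: Rigidity of the Geometry and the Price of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random-effects model of meta-learning, generalized ridge regression is tuned to a new task through the hyper-covariance of the regression coefficients. Jin, Balasubramanian and Paul (2024) proposed to learn this matrix by geodesically convex optimization. We ask which geometries admit a convex and consistent loss for this problem, and what convexity costs in prediction. Suppose that tasks have fewer samples than covariates. We first show that every proper loss that is convex in the affine-invariant metric has constant expectation, and that the only Riemannian metrics admitting a convex, strictly proper loss are Euclidean. We next determine the cost of Euclidean convexity. Take isotropic Gaussian designs in dimension $p$ and a two-level hyper-covariance with condition number $\kappa$. The asymptotic excess risk from $L$ training tasks is of order $p/L$ for the likelihood, $p\kappa^2/L$ for the method of moments, and $p\kappa/(L\log^2\kappa)$ for the best rotation-invariant convex proper loss. The optimum is attained by a matrix logarithm loss, which is also exactly minimax among all convex proper losses over arbitrary designs.

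## 1 Introduction

A meta-learner uses many related *training tasks* to prepare for a new *test task*. In the linear random-effects version of this problem, the data are

$$y^{(\ell)}=X^{(\ell)}\beta^{(\ell)}+\varepsilon^{(\ell)},\qquad \ell=1,\dots,L+1,$$

and task $L+1$ is the test task. The design $X^{(\ell)}$ is $n_\ell\times p$, and the noise is $N(0,\sigma^2I)$ with $\sigma>0$ known. The coefficient vectors are centered with covariance $\Omega/p$, where $\Omega$ is the *hyper-covariance*. Designs, coefficients and noise are all independent. Jin, Balasubramanian and Paul (2024), henceforth JBP, predict on the test task with the generalized ridge estimator

$$\hat\beta(A)=(X^\top X+p\sigma^2A^{-1})^{-1}X^\top y. \tag{1}$$

The best choice is $A=\Omega$, so the training tasks are used to estimate $\Omega$.

Put $Z=X/\sqrt p$, $b=\sqrt p\,\beta$ and $V(A)=ZAZ^\top+\sigma^2I$. Then $y=Zb+\varepsilon$ has covariance $V(\Omega)$ given $Z$. We consider estimators

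$$\hat\Omega\in\arg\min_{A\succ0}\ \sum_{\ell=1}^L f(A;Z^{(\ell)},y^{(\ell)}). \tag{2}$$

JBP compare two losses,

$$f_{\rm lik}=\log\det V(A)+y^\top V(A)^{-1}y,\qquad f_{\rm mom}=\|yy^\top-V(A)\|_F^2 .$$

They observe that the first is not geodesically convex in the affine-invariant metric. They adopt the second, and state in their Proposition 3.1 that it is geodesically convex. That statement is incorrect (Example 2.1). Their estimator remains tractable, because $f_{\rm mom}$ is convex in the ordinary sense.

Their aim is nevertheless natural. If the coefficient vectors were observed, the Gaussian likelihood would be both efficient and geodesically convex. A better loss or a better metric might recover these properties. We therefore ask:

> *In which geometries can the hyper-covariance be learned by a convex loss, and how much predictive accuracy does convexity cost?*

Section 2 answers the first question. No loss works in the affine-invariant metric (Theorem 2.1). When tasks have fewer samples than covariates, no other non-Euclidean metric works either, and neither does any nonlinear change of variables (Theorem 2.2).

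Section 3 answers the second. We propose a convex loss based on the matrix logarithm. If $I\preceq\Omega\preceq\kappa I$, its asymptotic covariance is at most $(1+\kappa)^2/(4\kappa)$ times that of maximum likelihood, for every design distribution. No convex proper loss has a smaller factor (Theorem 3.1). Our main quantitative result, Theorem 3.2, shows that almost all of this cost persists when every task has an isotropic Gaussian design of the same size. In that setting, the best rotation-invariant convex proper loss multiplies the excess risk of (1) by a factor of order $\kappa/\log^2\kappa$. The moment loss multiplies it by $\kappa^2$. Theorem 3.3 gives a finite-sample guarantee. All proofs are in the appendices.

### 1.1 Related Work

The moment estimator of JBP extends that of Balasubramanian, Yu and Zhang (2013). Chen, Wang and Yu (2026) is a recent use of moment methods in mixed models. Zwiernik, Uhler and Richards (2017) describe a region on which the likelihood of a linear covariance model is concave. These works study particular losses, whereas our negative results cover whole classes of losses.

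For fully observed vectors, geodesic convexity underlies the theory of scatter M-estimators (Auderset, Mazza and Ruh, 2005; Wiesel, 2012; Dümbgen and Tyler, 2016). Wang and Ye (2024) ask when a given function is convex for some connection. In our problem the function is also free, but one geometry must serve every design. We know of no earlier result that determines the admissible geometries.

Proper losses for a mean are known to have Bregman form (Savage, 1971; Osband, 1985; Banerjee, Guo and Wang, 2005). Bauschke and Borwein (2001) give criteria for convexity of a Bregman divergence in its second argument; see also Finocchiaro and Frongillo (2018). Lemma 2.1 adapts these ideas to our model. Among scalar $\beta$-divergences, the convex ones run from the Poisson deviance to the squared error (Févotte and Idier, 2011).

Our loss comes from the von Neumann divergence (Dhillon and Tropp, 2008). The closest use of it is by Zwiernik (2023), who estimates a covariance from complete observations by a problem convex in its logarithm. Theorem 2.2 shows that such nonlinear parametrizations cannot keep the problem convex for tasks with $n<p$. Our efficiency upper bound uses the matrix Kantorovich argument (Marshall and Olkin, 1990).

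The statistical cost of convexity has been studied for regression losses by Feng, Kao, Xu and Samworth (2024), and for penalties by Celentano and Montanari (2022). The cost in Theorem 3.2 has a different source. It arises with Gaussian data and no penalty, and comes from estimating the eigenspaces of $\Omega$.

### 1.2 Notation

- Throughout, $p\ge2$. The symmetric and the positive definite $p\times p$ matrices are $\mathbb S_p$ and $\mathbb S_p^+$, and $\langle A,B\rangle=\operatorname{tr}AB$.
- The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$. The Euclidean norm of a vector is $|\cdot|$.
- For a self-adjoint operator $\mathcal H$ on $\mathbb S_p$, we write $\mathcal H[\Delta]=\langle\Delta,\mathcal H\Delta\rangle$. The order $\preceq$ applies to matrices and to such operators.
- The symbols $\nabla$ and $\nabla^2$ denote Euclidean derivatives in $A$.
- We put $\mathcal N_Z=\{\Delta\in\mathbb S_p:Z\Delta Z^\top=0\}$. The *fibre* of $A$ is $(A+\mathcal N_Z)\cap\mathbb S_p^+$.
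- A function is *g-convex* if it is convex along every geodesic. The affine-invariant geodesics are $t\mapsto A^{1/2}e^{tD}A^{1/2}$ with $D\in\mathbb S_p$.
- Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

## 2 Characterizing the geometries that admit a convex loss

### 2.1 Assumptions

**Assumption 2.1.1 (Regularity).** The loss is twice differentiable in $A$. The loss and these derivatives are continuous in $(A,Z,y)$ and bounded by a polynomial in $(Z,y)$, locally uniformly in $A$.

This assumption is in force throughout. We call $f$ convex, or g-convex, *at $Z$* if $f(\cdot\,;Z,y)$ has that property for every $y$. Let $F_{Z,\Omega}(A)$ be the expected loss at the design $Z$ when $b\sim N(0,\Omega)$.

**Definition 2.1 (Proper losses).** A loss is *Gaussian-proper* at $Z$ if $\Omega$ minimizes $F_{Z,\Omega}$ for every $\Omega\in\mathbb S_p^+$. It is *proper* at $Z$ if $\Omega$ also minimizes the expected loss under every symmetric, finitely supported law of $b$ with covariance $\Omega$. Either property is *strict* if all minimizers of $F_{Z,\Omega}$ lie in the fibre of $\Omega$. When no design is named, the property is required at every design.

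Properness is Fisher consistency without a parametric model for the tasks, which is the setting of JBP. Gaussian properness is weaker, and allows robust losses calibrated at the normal law. Strictness says that the loss identifies $V(\Omega)$. Both $f_{\rm lik}$ and $f_{\rm mom}$ are strictly proper.

**Remark 2.1.** Properness at each design is forced when the design covariance is unknown. Let $f$ be convex, or g-convex in the affine-invariant metric. Suppose only that $\Omega$ minimizes $\mathbb E_ZF_{Z,\Omega}$ when the rows of $Z$ are i.i.d. $N(0,\Sigma)$, for all $\Sigma$ in some nonempty open set. Average $f$ over $(Z,y)\mapsto(OZ,Oy)$, $O\in O(n)$. This preserves convexity and the expected loss. Now $\nabla F_{Z,\Omega}(\Omega)$ is a continuous function of $Z^\top Z$ with mean zero for all these $\Sigma$. It vanishes because $Z^\top Z$ is a complete statistic. Hence $\Omega$ minimizes every $F_{Z,\Omega}$. The same argument applies to other task laws.

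Define the symmetrized, noise-averaged loss

$$\bar f_Z(A;b)=\tfrac12\,\mathbb E_\varepsilon\big[f(A;Z,Zb+\varepsilon)+f(A;Z,-Zb+\varepsilon)\big].$$

**Lemma 2.1.** *Let $f$ be proper at $Z$. There is a convex $C^3$ function $\phi_Z$, with gradient $T_Z$, Hessian $H_Z$ and $T_Z(I)=0$, such that*

$$\bar f_Z(A;b)=\langle T_Z(A),A-bb^\top\rangle-\phi_Z(A)+c_Z(b),\qquad \nabla\bar f_Z(A;b)=H_Z(A)(A-bb^\top). \tag{3}$$

*The operator $H_Z(A)$ vanishes on $\mathcal N_Z$, and $T_Z$, $H_Z$ and $\bar f_Z(\cdot\,;b)$ are constant on fibres. If $f$ is also convex at $Z$, then*

$$A\preceq B\ \Longrightarrow\ H_Z(B)\preceq H_Z(A),\qquad t\mapsto tH_Z(tA)\ \text{ is nondecreasing.} \tag{4}$$

The operator $H_Z$ weights the residual $A-bb^\top$. By (4), convexity lets these weights decay at most like $1/t$ along a ray $tA$. The weights of the likelihood decay like $1/t^2$.

### 2.2 The affine-invariant metric

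**Example 2.1.** Let $Q$ be the objective (2) for $f_{\rm mom}$, with designs not all zero. Suppose it has a minimizer $\hat\Omega\succ0$. Along the geodesic $e^t\hat\Omega$,

$$Q(e^t\hat\Omega)=Q(\hat\Omega)+(e^t-1)^2\sum_\ell\|Z^{(\ell)}\hat\Omega Z^{(\ell)\top}\|_F^2 .$$

This is strictly concave for $t<-\log2$. So the objective fails to be g-convex whenever the estimator exists.

Changing the loss does not repair this.

**Theorem 2.1.** *Let $f$ be g-convex at $Z$ in the affine-invariant metric.*

*(i) If $\operatorname{rank}Z<p$ and $f$ is Gaussian-proper at $Z$, then $F_{Z,\Omega}$ is constant on $\mathbb S_p^+$ for every $\Omega$.*

*(ii) If $\operatorname{rank}Z=p$, then $f$ is not strictly proper at $Z$.*

**Remark 2.2.** If $\sigma=0$ and $Z$ has rank $p$, then $b$ is observed, and $\log\det A+b^\top A^{-1}b$ is strictly proper and g-convex. Theorem 2.1 shows that any positive noise level rules out every such loss.

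### 2.3 Arbitrary Riemannian metrics

**Theorem 2.2.** *Fix $1\le n<p$ and a smooth Riemannian metric on $\mathbb S_p^+$. Let $f$ be g-convex at every $n\times p$ design of rank $n$.*

*(i) If $f$ is strictly Gaussian-proper at these designs, then every geodesic lies on a straight line. The metric has constant curvature and is incomplete.*

*(ii) If $f$ is strictly proper at these designs, then the metric is a fixed inner product on $\mathbb S_p$. In particular, g-convexity is ordinary convexity.*

**Remark 2.3.** Part (i) excludes the log-Euclidean metric, the Bures–Wasserstein metric, and every complete metric. Part (ii) also applies to the pullback of a Euclidean metric by a diffeomorphism. Thus no strictly proper loss is convex in the weight matrix $A^{-1}$, in $\log A$, or in the Cholesky factor of $A$.

## 3 Estimation of the hyper-covariance matrix by convex losses

By Theorem 2.2, it remains to study ordinary convexity. We propose the loss

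$$f_{\log}(A;Z,y)=\operatorname{tr}W(A)-z^\top\big(\log W(A)\big)z, \tag{5}$$

where $W(A)=V(I)^{-1/2}V(A)V(I)^{-1/2}$ and $z=V(I)^{-1/2}y$. It is convex because $W$ is affine and the logarithm is operator concave. It is strictly proper by Klein's inequality, since $\mathbb E[zz^\top\mid Z]=W(\Omega)$. The identity serves as a known lower bound for $\Omega$. Any other lower bound reduces to this one by a linear change of coordinates.

Write $\mathsf K(t)=(1+t)^2/(4t)$. Table 1 summarizes the section.

| Loss | Convex | Worst variance ratio to likelihood (Theorem 3.1) | $L\times$ excess risk (Theorem 3.2) |
|---|---|---|---|
| $f_{\rm lik}$ | no | $1$ | $\asymp p$ |
| $f_{\rm mom}$ | yes | $\ge\mathsf K(\kappa^2)$ | $\asymp p\kappa^2$ |
| $f_{\log}$ | yes | $\mathsf K(\kappa)$ | $\asymp p\kappa/\log^2\kappa$ |
| Any convex proper loss | yes | $\ge\mathsf K(\kappa)$ | $\ge c\,p\kappa/\log^2\kappa$, if invariant |

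*Table 1: Summary of the losses when $I\preceq\Omega\preceq\kappa I$.*

We evaluate all estimators on Gaussian tasks. In Sections 3.1 and 3.2, the designs are i.i.d. with finite moments of all orders. Put

$$\xi=\nabla f(\Omega;Z,y),\qquad \mathcal G=\operatorname{Cov}\xi,\qquad \mathcal H=\mathbb EH_Z(\Omega),\qquad \delta=-\mathcal H^{-1}\xi .$$

Standard M-estimation theory (van der Vaart, 1998, Chapter 5) gives, as $L\to\infty$,

$$\sqrt L(\hat\Omega-\Omega)\Rightarrow N(0,\mathcal C_f),\qquad \mathcal C_f=\operatorname{Cov}\delta=\mathcal H^{-1}\mathcal G\mathcal H^{-1}.$$

For the likelihood we take the consistent root. Its covariance is $\mathcal I^{-1}$, where the Fisher information is

$$\mathcal I[\Delta]=\tfrac12\mathbb E\operatorname{tr}(P\Delta P\Delta),\qquad P=Z^\top V(\Omega)^{-1}Z .$$

We consider only design laws with $\mathcal I\succ0$. For a convex loss, (4) shows that the kernel of $\mathbb EH_Z(A)$ does not depend on $A$. If this kernel is nonzero, the loss does not identify $\Omega$, and we regard its variance and excess risk as infinite.

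### 3.1 Minimax efficiency over designs

**Theorem 3.1.** *Fix $n\ge1$ and $\kappa\ge1$.*

*(i) For every design law and every $I\preceq\Omega\preceq\kappa I$, we have $\mathcal C_{\log}\preceq\mathsf K(\kappa)\,\mathcal I^{-1}$.*

*(ii) Suppose a convex proper loss satisfies $\mathcal C_f\preceq K\mathcal I^{-1}$ for all these design laws and all these $\Omega$. Then $K\ge\mathsf K(\kappa)$. For $f_{\rm mom}$, $K\ge\mathsf K(\kappa^2)$.*

The loss (5) does not involve $\kappa$, so it is minimax for all $\kappa$ at once.

### 3.2 Predictive risk on a new task

The lower bound above uses very unbalanced designs. We now turn to identically distributed isotropic ones.

**Assumption 3.2.1 (Isotropic designs, two signal levels).** Every design $X^{(\ell)}$ is $n\times p$ with i.i.d. $N(0,1)$ entries, and $0<\sigma\le1$. For a fixed $\rho>0$,

$$\Omega=\operatorname{diag}(\kappa I_k,I_{p-k}),\qquad \rho p\le k\le\tfrac12\min(n,p-n).$$

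The predictive risk of (1), averaged over the test task, is $R(A)=\sigma^2+\mathbb E|\hat\beta(A)-\beta|^2$. We have $\sqrt p\,\hat\beta(A)=B_Ay$ with $B_A=AZ^\top V(A)^{-1}$, and

$$B_A-B_\Omega=(I-\Omega P)(A-\Omega)Z^\top V(A)^{-1}.$$

Since $B_\Omega y$ is the posterior mean of $b$,

$$R(\Omega+\Delta)-R(\Omega)=\mathcal R[\Delta]+O(\|\Delta\|^3),\qquad \mathcal R[\Delta]=\frac1p\mathbb E\|(I-\Omega P)\Delta P^{1/2}\|_F^2 .$$

Hence $L\{R(\hat\Omega)-R(\Omega)\}$ converges in law to a variable with mean

$$\mathcal E_f=\mathbb E\,\mathcal R[\delta]=\operatorname{tr}(\mathcal R\,\mathcal C_f).$$

Call a loss *invariant* if $f(OAO^\top;ZO^\top,y)=f(A;Z,y)$ for all $O\in O(p)$. The three losses in Table 1 are invariant.

**Theorem 3.2.** *Under Assumption 3.2.1, the following hold for all $p,\kappa\ge C$, with constants depending only on $\rho$.*

*(i) $R(\Omega)\asymp1$ and $\mathcal E_{\rm lik}\asymp p$.*

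*(ii) Every invariant convex proper loss satisfies $\mathcal E_f\ge c\,p\kappa/\log^2\kappa$.*

*(iii) $\mathcal E_{\log}\le C\,p\kappa/\log^2\kappa$.*

*(iv) $\mathcal E_{\rm mom}\asymp p\kappa^2$.*

The loss in (ii) may be tailored to $n,p,k,\kappa$ and $\sigma$. By Theorem 2.2, the bound also covers every invariant, strictly proper loss that is g-convex in any metric.

**Remark 3.1.** A task with $n<p$ cannot distinguish a fluctuation within the top eigenspace of $\Omega$ from a tilt of that eigenspace. The likelihood gives such fluctuations very little weight. Condition (4) prevents a convex loss from doing so, and the fluctuations perturb the estimated eigenspace.

**Remark 3.2.** The lower bounds concern $L\to\infty$, with constants uniform in $p$. They apply to a single loss fixed before the data are seen. A pilot estimate followed by a likelihood scoring step is asymptotically efficient and is not of this form. We have not removed invariance from Theorem 3.2(ii), although Theorem 3.1 does not need it.

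### 3.3 Finitely many training tasks

**Theorem 3.3.** *Let the designs be arbitrary and fixed, put $N=\sum_{\ell\le L}n_\ell$, and suppose $I\preceq\Omega\preceq\kappa I$. Let $\hat\Omega$ minimize the sum of the losses (5) over $I\preceq A\preceq\kappa I$. For every $t>0$, with probability at least $1-2e^{-t}$,*

$$\sum_{\ell=1}^L\mathrm{KL}\Big(N\big(0,V^{(\ell)}(\Omega)\big)\,\Big\|\,N\big(0,V^{(\ell)}(\hat\Omega)\big)\Big)\le C\kappa\log(e\kappa)\big\{p^2\log(2\kappa N)+t\big\},$$

*where $C$ is an absolute constant.*

By the chain rule, the left side is the total excess log loss of sequential ridge prediction on fresh tasks with the same designs. When $n_\ell\asymp p$, the excess per observation is at most of order $\kappa p/L$, up to logarithms. No task needs more samples than covariates.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

We drop the subscript $Z$. Fix $A$ and put $g(b)=\nabla\bar f(A;b)$. This function is even. By properness, it has mean zero under every finitely supported law with $\mathbb Ebb^\top=A$.

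Suppose $\sum_ic_i(A-b_ib_i^\top)=0$ for finitely many real $c_i$. There is a finitely supported law $\mu$ with second moment $A$ that charges each $b_i$. Indeed, give each $b_i$ a small mass, and represent the positive definite remainder by its scaled eigenvectors. For small $t$, adding mass $tc_i$ at each $b_i$ and normalizing gives another law with second moment $A$. Hence $\sum_ic_ig(b_i)=0$. The matrices $A-bb^\top$ span $\mathbb S_p$, so

$$g(b)=H(A)(A-bb^\top)$$

for a unique linear operator $H(A)$.

Put $\psi(A)=\bar f(A;0)$. Integrating from $I$ to $A$ shows that

$$\psi(A)-\bar f(A;b)-\psi(I)+\bar f(I;b)=b^\top T(A)b \tag{6}$$

for a symmetric matrix $T(A)$. The map $T$ is $C^2$, with $T(I)=0$ and $\nabla\langle T(A),S\rangle=H(A)S$ for every fixed $S$. Also $\nabla\psi=H(A)A$. Therefore $\phi=\langle T(A),A\rangle-\psi$ has gradient $T$ and Hessian $H$. This proves (3). Taking expectations,

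$$F_{Z,\Omega}(A)-F_{Z,\Omega}(\Omega)=\phi(\Omega)-\phi(A)-\langle T(A),\Omega-A\rangle. \tag{7}$$

The left side is nonnegative, so $\phi$ is convex.

Since $\bar f$ depends on $b$ only through $Zb$, the operator $H(A)$ annihilates $(b+v)(b+v)^\top-bb^\top$ whenever $Zv=0$. These matrices span $\mathcal N_Z$. As $H(A)$ is self-adjoint, its range is orthogonal to $\mathcal N_Z$. Thus $T$ and $\bar f(\cdot\,;b)$ are constant on fibres, and hence so is $H$.

If $f$ is convex, then for all $b$ and $\Delta$,

$$0\le\nabla^2\bar f(A;b)[\Delta]=H(A)[\Delta]+\nabla^3\phi(A)(A-bb^\top,\Delta,\Delta).$$

Scaling $b$ to infinity gives $\nabla^3\phi(A)(bb^\top,\Delta,\Delta)\le0$, which yields the first part of (4). Setting $b=0$ gives the second. ∎

### A.2 Proof of Theorem 2.1

**Proof of Part (i).** Fix $\Omega$, and let $\mathcal M$ be the set of minimizers of $F_{Z,\Omega}$. It contains the geodesic segment between any two of its points. It also contains the fibre of $\Omega$, because $F_{Z,\Omega'}=F_{Z,\Omega}$ for every $\Omega'$ in that fibre.

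We claim that if $A\succ0$ and $\mathcal M$ contains the fibre of $A+ww^\top$, then it contains the fibre of $A$. Choose a unit vector $v$ with $ZA^{1/2}v=0$. Write $A^{-1/2}w=su+s'v$, where $u$ is a unit vector orthogonal to $v$. For $D=uv^\top+vu^\top$,

$$e^{tD}=I+(\cosh t-1)(uu^\top+vv^\top)+(\sinh t)D .$$

Choose $t$ with $\cosh t=1+s^2$. Then

$$ZA^{1/2}e^{\pm tD}A^{1/2}Z^\top=Z(A+ww^\top)Z^\top .$$

So $A$ is the geodesic midpoint of two points of $\mathcal M$, and lies in $\mathcal M$. The same argument applies to every other point in the fibre of $A$. This proves the claim.

If $0\prec A\preceq\Omega$, then $\Omega-A$ is a sum of matrices $ww^\top$. Repeated use of the claim gives $A\in\mathcal M$.

Now fix any $A,A'\succ0$. The function $\Omega\mapsto F_{Z,\Omega}(A)-F_{Z,\Omega}(A')$ vanishes on the open set $\Omega\succ A+A'$. It is real analytic, being the integral of a polynomially bounded function against $N(0,V(\Omega))$. Hence it vanishes on $\mathbb S_p^+$.

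**Proof of Part (ii).** Suppose $f$ is strictly proper. Fibres are now points, so $\phi$ is strictly convex by (7).

Write $y=Zx+e$ with $x=Z^+y$. Given $b$, we have $x\sim N(b,\Psi)$ with $\Psi=\sigma^2(Z^\top Z)^{-1}$. The residual $e$ is independent of $x$, and its law does not involve $b$. Let $h(A;x)$ be the average of $f(A;Z,\pm Zx+e)$ over $e$ and the sign. Then $h$ is g-convex in $A$, and its convolution with $N(0,\Psi)$ is $\bar f$.

Gaussian convolution is injective on continuous functions of polynomial growth. Applying this to $h(A;\cdot)-h(I;\cdot)$ and using (3),

$$h(A;x)=\chi(A)-x^\top T(A)x+\tilde c(x),\qquad \chi(A)=\langle T(A),A+\Psi\rangle-\phi(A).$$

Setting $x=0$ shows that $\chi$ is g-convex. Scaling $x$ to infinity shows that each $-x^\top T(A)x$ is g-convex.

Congruences are isometries, so we may take $\Psi=I$. We may then average $\phi$ over orthogonal conjugations. This preserves its strict convexity and both g-convexity properties, and makes $T$ equivariant.

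Fix $a$ with $a\sinh1=1/10$, and consider

$$A(r,\theta)=a\exp(rU_\theta)\oplus aI_{p-2},\qquad U_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.$$

This is a totally geodesic hyperbolic plane, with metric proportional to $dr^2+\sinh^2r\,d\theta^2$. By equivariance,

$$T(A(r,\theta))=\big(-u(r)I_2+v(r)U_\theta\big)\oplus\big(-w(r)I_{p-2}\big),$$

where $u,w$ are even and $v$ is odd. Take $w=0$ if $p=2$. The functions $u-v\cos\theta$ and $w$ are g-convex. The radial and angular entries of their Hessians give, for $r>0$,

$$|v''|\le u'',\qquad w''\ge0,\qquad v\ge\sinh r\cosh r\,(v'-u'). \tag{8}$$

In particular, $u',w'\ge0$. The function $r\mapsto\chi(A(r,0))$ is even and convex, and $d\chi=\langle A+I,dT\rangle$. Therefore

$$0\le-2(1+a\cosh r)u'+2a(\sinh r)v'-(p-2)(1+a)w'.$$

It follows that $0\le u'\le v'/10$ on $[0,1]$. Integrating the first inequality in (8) gives $|v'(r)-v'(0)|\le u'(r)\le v'(r)/10$. Thus

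$$\tfrac{10}{11}v'(0)\le v'(r)\le\tfrac{10}9v'(0),\qquad 0\le r\le1 .$$

Since $\sinh1\cosh1>1.8$, the last inequality in (8) yields

$$\tfrac{10}9v'(0)\ge v(1)\ge1.8\cdot\tfrac9{11}\,v'(0).$$

As $v'(0)\ge0$, this forces $v'(0)=v(1)=0$. So $T$ takes the same value at the distinct points $A(1,0)$ and $A(1,\pi)$. This contradicts the strict convexity of $\phi$. ∎

### A.3 Proof of Theorem 2.2

Let $\Gamma_A:\mathbb S_p\times\mathbb S_p\to\mathbb S_p$ be the symmetric bilinear Christoffel map, so that geodesics solve $\ddot A=-\Gamma_A(\dot A,\dot A)$.

**Proof of Part (i).** Each fibre is the set of minimizers of a g-convex function. It therefore contains every geodesic segment whose endpoints lie in it.

Let $\Delta\in\mathcal N_Z$. For small $s$, the short geodesic from $A$ to $A+s\Delta$ has initial velocity $s\Delta+o(s)$. It stays in the fibre, so its acceleration lies in $\mathcal N_Z$. Dividing by $s^2$ and letting $s\to0$ gives

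$$\Gamma_A(\Delta,\Delta)\in\mathcal N_Z\qquad\text{for all }\Delta\in\mathcal N_Z. \tag{9}$$

For $S=uv^\top+vu^\top$, consider the polynomial $q(u,v,x)=x^\top\Gamma_A(S,S)x$. It is homogeneous of degree two in each argument. Suppose $x\perp u$, with both nonzero. Since $n<p$, some design of rank $n$ has $x$ as a row and all its rows orthogonal to $u$. Then $S\in\mathcal N_Z$, and (9) gives $q=0$. Likewise $q=0$ when $x\perp v$.

The polynomials $u^\top x$ and $v^\top x$ are coprime and irreducible, and they change sign. Hence their product divides $q$. The quotient is free of $x$, and is symmetric and bilinear in $(u,v)$. So there is a linear functional $\vartheta_A$ such that

$$\Gamma_A(S,S)=\vartheta_A(S)S \tag{10}$$

for all these $S$.

These $S$ include every matrix $aa^\top-bb^\top$. The difference of the two sides of (10) is a quadratic map, and its polarization therefore vanishes at every pair $(aa^\top,bb^\top)$. Hence (10) holds on all of $\mathbb S_p$. The acceleration of a geodesic is thus parallel to its velocity, so geodesics lie on lines. By Theorem C.1(a), the curvature is constant.

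Suppose the metric were complete. The cone is simply connected and noncompact, so it would be isometric to Euclidean or hyperbolic space of dimension $d=p(p+1)/2$. Model these spaces on $\mathbb R^d$ and on the Klein ball, where geodesics are straight. By Theorem C.1(b), the isometry is projective. A projective image of $\mathbb R^d$ is dense in projective space, whereas the cone is not. A projective image of a ball has no segment in its boundary, whereas the cone has many. This is a contradiction.

**Proof of Part (ii).** The Riemannian Hessian of $F=F_{Z,\Omega}$ is $\nabla^2F-\langle\nabla F,\Gamma\rangle$. By Lemma 2.1, $F$ is constant on fibres and $\nabla F(A)=H_Z(A)(A-\Omega)$. Hence, for $\Delta_0\in\mathcal N_Z$ and any $\Delta$,

$$\operatorname{Hess}F(A)(\Delta_0,\Delta)=\big\langle\Omega-A,\ H_Z(A)\Gamma_A(\Delta_0,\Delta)\big\rangle .$$

For $\Delta=\Delta_0$, this linear function of $\Omega-A$ is nonnegative near zero, so it vanishes identically. The Hessian is positive semidefinite, so the expression then vanishes for every $\Delta$ and $\Omega$. Thus

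$$H_Z(A)\Gamma_A(\Delta_0,\Delta)=0 .$$

By strictness and (7), $T_Z$ separates fibres. It induces an injective $C^1$ map from an open subset of $\mathbb S_p/\mathcal N_Z$ into $\mathcal N_Z^\perp$. By invariance of domain and Sard's theorem, its derivative is invertible on a dense set. There $\ker H_Z(A)=\mathcal N_Z$. By continuity, $\Gamma_A(\Delta_0,\Delta)\in\mathcal N_Z$ for every $A$.

Polarizing (10) gives

$$2\Gamma_A(\Delta_0,\Delta)=\vartheta_A(\Delta_0)\Delta+\vartheta_A(\Delta)\Delta_0 .$$

Taking $\Delta\notin\mathcal N_Z$ shows that $\vartheta_A$ vanishes on $\mathcal N_Z$. These spaces span $\mathbb S_p$ as $Z$ varies. Hence $\Gamma=0$, and the metric has constant coefficients. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

**Proof of Part (i).** Let $\tilde Z=V(I)^{-1/2}Z$. Then $\|\tilde Z\|\le1$ and $W(A)=I+\tilde Z(A-I)\tilde Z^\top$. So $W=W(\Omega)$ has eigenvalues $w_i\in[1,\kappa]$. Work in its eigenbasis and write $z=W^{1/2}g$, with $g$ standard normal. Put

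$$m_{ij}=\frac{w_i-w_j}{\log w_i-\log w_j},\qquad r_{ij}=\frac{w_iw_j}{m_{ij}},\qquad d_{ij}=\frac{(\tilde Z\Delta\tilde Z^\top)_{ij}}{\sqrt{w_iw_j}},$$

with $m_{ij}=w_i$ when $w_i=w_j$. The derivative of the matrix logarithm divides entry $(i,j)$ by $m_{ij}$. Hence $\langle\xi,\Delta\rangle=\sum_{ij}r_{ij}d_{ij}(1_{i=j}-g_ig_j)$, and

$$\mathcal G[\Delta]=2\,\mathbb E\sum_{ij} r_{ij}^2d_{ij}^2,\qquad \mathcal H[\Delta]=\mathbb E\sum_{ij} r_{ij}d_{ij}^2,\qquad \mathcal I[\Delta]=\tfrac12\mathbb E\sum_{ij} d_{ij}^2. \tag{11}$$

The logarithmic mean $m_{ij}$ lies between $w_i$ and $w_j$. So $r_{ij}\in[1,\kappa]$, and $r_{ij}^2\le(1+\kappa)r_{ij}-\kappa$. Therefore

$$\mathcal G\preceq2(1+\kappa)\mathcal H-4\kappa\,\mathcal I\preceq\mathsf K(\kappa)\,\mathcal H\mathcal I^{-1}\mathcal H .$$

The second step is the inequality $(s\mathcal H-\mathcal I)\mathcal I^{-1}(s\mathcal H-\mathcal I)\succeq0$ with $s=(1+\kappa)/(4\kappa)$. Multiplying by $\mathcal H^{-1}$ on both sides proves (i).

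**Proof of Part (ii).** For a unit vector $x$, let $Z_x$ have first row $\nu x^\top$ and all other rows zero. By Lemma 2.1,

$$H_{Z_x}(A)[\Delta]=h_x(x^\top Ax)\,(x^\top\Delta x)^2,$$

where $h_x\ge0$ and $th_x(t)$ is nondecreasing.

Let $\Delta_*=e_1e_1^\top-e_2e_2^\top$. A quadratic form vanishing on both hyperplanes $x_1=\pm x_2$ is a multiple of $\Delta_*$. Hence finitely many matrices $xx^\top$ with $x^\top\Delta_*x=0$ span $\Delta_*^\perp$. Spread probability $1-\eta$ evenly over the corresponding designs. Give probability $\eta q_i$ to $Z_{e_i}$, for $i=1,2$, where $q_1+q_2=1$.

Take $\Omega=\operatorname{diag}(\omega_1,\omega_2,1,\dots,1)$ with $\omega_i\in\{1,\kappa\}$, and put $h_i=h_{e_i}(\omega_i)$. If $h_i=0$, the choice $q_i=1$ makes $\mathcal H$ singular. So we may assume $h_1,h_2>0$. Jensen's inequality and (3) give

$$\mathcal G[\Delta_*]\ge2\eta\sum_iq_ih_i^2\omega_i^2,\qquad \mathcal H\Delta_*=\eta\,(q_1h_1e_1e_1^\top-q_2h_2e_2e_2^\top).$$

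At $\eta=0$, the kernel of $\mathcal I$ is spanned by $\Delta_*$. Consequently, as $\eta\to0$,

$$\eta\,\mathcal I^{-1}[S]\to\frac{2\langle S,\Delta_*\rangle^2}{\sum_iq_i(\omega_i+\sigma^2/\nu^2)^{-2}} .$$

Evaluate $\mathcal G\preceq K\mathcal H\mathcal I^{-1}\mathcal H$ at $\Delta_*$, choose $q_i\propto1/h_i$, and let $\eta\to0$. This yields

$$K\Big(1+\frac{\sigma^2}{\nu^2}\Big)^2\ge\frac{\big(\sum_i q_ih_i^2\omega_i^2\big)\big(\sum_i q_i\omega_i^{-2}\big)}{\big(\sum_i q_ih_i\big)^2}=\mathsf K\Big(\frac{h_1\omega_1^2}{h_2\omega_2^2}\Big).$$

The function $\mathsf K$ satisfies $\mathsf K(t)=\mathsf K(1/t)$ and increases on $[1,\infty)$. The choices $(\omega_1,\omega_2)=(\kappa,1)$ and $(1,\kappa)$ give the arguments

$$\frac{\kappa^2h_{e_1}(\kappa)}{h_{e_2}(1)}\qquad\text{and}\qquad\frac{\kappa^2h_{e_2}(\kappa)}{h_{e_1}(1)} .$$

Their product is at least $\kappa^2$, so one of them is at least $\kappa$. For $f_{\rm mom}$, both equal $\kappa^2$. Letting $\nu\to\infty$ finishes the proof. ∎

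### B.2 A technical lemma

Assumption 3.2.1 holds here and in Section B.3, and $p$ is large. Put $m=p-k$, and note that $n-k\ge k$ and $m-n\ge k$. Partition $Z=[Z_1,Z_2]$ and all $p\times p$ matrices according to $p=k+m$. Let $\Pi$ be the projection onto the first $k$ coordinates. Write $\tilde\Delta=\Omega^{-1/2}\Delta\Omega^{-1/2}$ and

$$\|\Delta\|_\Omega^2=\|\tilde\Delta\|_F^2=\kappa^{-2}\|\Delta_{11}\|_F^2+2\kappa^{-1}\|\Delta_{12}\|_F^2+\|\Delta_{22}\|_F^2 .$$

Under the action of $O(k)\times O(m)$,

$$\mathbb S_p=\mathcal U_0\oplus\mathcal U_1\oplus\mathcal U_2\oplus\mathcal U_\times .$$

Here $\mathcal U_0$ is spanned by $\Pi$ and $I-\Pi$. The spaces $\mathcal U_1,\mathcal U_2$ are the traceless diagonal blocks, and $\mathcal U_\times$ is the off-diagonal block. The last three are nontrivial, irreducible and pairwise inequivalent. So every equivariant self-adjoint operator preserves all four spaces and is scalar on each of the last three. This applies to $\mathcal I$ and $\mathcal R$, and to $\mathcal H$ for an invariant loss.

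**Lemma B.1.** *For every $\kappa\ge1$, we have $R(\Omega)\asymp1$ and*

$$c\|\Delta\|_\Omega^2\le\mathcal I[\Delta]\le\tfrac12\|\Delta\|_\Omega^2,\qquad |\langle\Pi,\mathcal I(I-\Pi)\rangle|\le\frac{Cp}{\kappa^2},\qquad \mathcal R[\Delta]\le\frac Cp\|\Delta\|_\Omega^2 .$$

*For $\kappa\ge C$, we also have $\mathcal R[\Delta]\ge(c/p)\|\Delta\|_\Omega^2$ on $\mathcal U_\times\oplus\mathcal U_2$.*

*Proof.* Let $M=\Omega^{1/2}P\Omega^{1/2}$. Then $0\preceq M\preceq I$, $\operatorname{rank}M\le n$, and

$$2\,\mathcal I[\Delta]=\mathbb E\operatorname{tr}(M\tilde\Delta M\tilde\Delta),\qquad p\,\mathcal R[\Delta]=\mathbb E\|\Omega^{1/2}(I-M)\tilde\Delta M^{1/2}\|_F^2. \tag{12}$$

**Upper bounds.** The posterior covariance of $b$ is $\Xi=\Omega^{1/2}(I-M)\Omega^{1/2}$. It is dominated by the error covariance of the estimator $(Z_1^+y,0)$. Hence

$$s:=\|\Xi\|\le1+\|Z_1^+\|^2(1+\|Z_2\|^2),$$

and $\mathbb Es\le C$ by independence and Lemma C.1.

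Since $R(\Omega)=\sigma^2+\mathbb E\operatorname{tr}\Xi/p$ and $\operatorname{tr}\Xi\ge p-n$, we get $R(\Omega)\asymp1$. The upper bounds on $\mathcal I$ and $\mathcal R$ follow from (12) and $\|\Omega^{1/2}(I-M)\|^2\le s$. Moreover,

$$\|I-M_{11}\|\le\min(1,s/\kappa),\qquad \|M_{12}\|^2\le\|I-M_{11}\|\,\|I-M_{22}\|\le s/\kappa .$$

This gives $\langle\Pi,\mathcal I(I-\Pi)\rangle=\mathbb E\|M_{12}\|_F^2/(2\kappa)\le Cp/\kappa^2$. With $B=M_{22}$, it also gives

$$\mathbb E\|M-\operatorname{diag}(I,B)\|\le C\kappa^{-1/2}. \tag{13}$$

**The block $B$.** Let the columns of $Q$ be an orthonormal basis of $\ker Z_1^\top$, and put $S=Q^\top Z_2Z_2^\top Q$. With $V=V(\Omega)$, we have $V^{-1}\succeq Q(Q^\top VQ)^{-1}Q^\top$. So $\operatorname{tr}B\ge\operatorname{tr}S(I+S)^{-1}$. Lemma C.1 gives $\mathbb E\operatorname{tr}S=(n-k)m/p$ and $\mathbb E\operatorname{tr}S^2\le2\,\mathbb E\operatorname{tr}S$. By Cauchy–Schwarz,

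$$\mathbb E\operatorname{tr}B\ge\frac{(\mathbb E\operatorname{tr}S)^2}{\mathbb E\operatorname{tr}(S+S^2)}\ge\frac{\rho m}3 .$$

Also $\operatorname{tr}(I-B)^2\ge m-n\ge\rho m$, because $B$ has rank at most $n$. The law of $B$ is $O(m)$-invariant. Hence $\mathbb EB\succeq cI$ and $\mathbb E(I-B)^2\succeq cI$.

Let $J$ be $B$ or $(I-B)^2$. By invariance, $\mathbb E\operatorname{tr}(JDBD)=c_J\|D\|_F^2$ for all traceless symmetric $D$. Take $D=e_ie_j^\top+e_je_i^\top$ and sum over $i\ne j$:

$$m(m-1)c_J=\mathbb E\Big[\operatorname{tr}J\operatorname{tr}B+\operatorname{tr}JB-2\sum_iJ_{ii}B_{ii}\Big]\ge\mathbb E[(\operatorname{tr}J-2)\operatorname{tr}B]\ge cm^2 .$$

So $c_J\ge c$. In addition, $\mathbb E\operatorname{tr}B^2\ge cm$, and the identity is orthogonal to the traceless matrices for every invariant form. Thus $\mathbb E\operatorname{tr}(BDBD)\ge c\|D\|_F^2$ for all symmetric $D$.

**Lower bounds.** By (12) and (13),

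$$2\,\mathcal I[\Delta]\ge\|\tilde\Delta_{11}\|_F^2+2\,\mathbb E\operatorname{tr}(B\tilde\Delta_{21}\tilde\Delta_{12})+\mathbb E\operatorname{tr}(B\tilde\Delta_{22}B\tilde\Delta_{22})-C\kappa^{-1/2}\|\tilde\Delta\|_F^2 .$$

This proves the lower bound on $\mathcal I$ for $\kappa\ge\kappa_0(\rho)$. It extends to $1\le\kappa\le\kappa_0$ with a smaller constant, because $P$ decreases in $\kappa$ and $\operatorname{tr}(P\Delta P\Delta)$ increases in $P\succeq0$.

Finally, $\Omega\succeq I$ gives $p\,\mathcal R[\Delta]\ge\mathbb E\operatorname{tr}((I-M)^2\tilde\Delta M\tilde\Delta)$. With $J=(I-B)^2$, (13) shows that this is at least

$$\mathbb E\operatorname{tr}(J\tilde\Delta_{21}\tilde\Delta_{12})+\mathbb E\operatorname{tr}(J\tilde\Delta_{22}B\tilde\Delta_{22})-C\kappa^{-1/2}\|\tilde\Delta\|_F^2 .$$

The last claim follows. ∎

### B.3 Proof of Theorem 3.2

**Proof of Part (i).** By Lemma B.1, $\mathcal R\preceq(C/p)\mathcal I$ on $\mathbb S_p$, and $\mathcal R\succeq(c/p)\mathcal I$ on $\mathcal U_\times$. Both spaces have dimension of order $p^2$. Hence $\operatorname{tr}(\mathcal R\mathcal I^{-1})\asymp p$.

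**Proof of Part (ii).** Put $T(A)=\mathbb ET_Z(A)$ and $\mathcal H(A)=\mathbb EH_Z(A)$. The latter is the derivative of $T$ and satisfies (4). By (6) and invariance, $T(OAO^\top)=OT(A)O^\top$ for all $O\in O(p)$.

It follows that $\mathcal H(\kappa I)$ acts on traceless matrices as a scalar $a\ge0$. Let $h$ be the eigenvalue of $\mathcal H=\mathcal H(\Omega)$ on $\mathcal U_\times$. We may assume $h>0$. Writing $\xi_\times$ for the component of $\xi$ in $\mathcal U_\times$, Lemma B.1 gives

$$\mathcal E_f\ge\frac{c}{p\kappa}\cdot\frac{\mathbb E\|\xi_\times\|_F^2}{h^2}. \tag{14}$$

We compare both $h$ and $\xi_\times$ with $a$.

*The curvature is small.* By equivariance, $T(\Omega)=h'\Omega+h''I$ for some scalars $h',h''$. Differentiating along rotations gives $\mathcal H(S\Omega-\Omega S)=h'(S\Omega-\Omega S)$ for every skew-symmetric $S$. These commutators fill $\mathcal U_\times$, so $h'=h$.

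Let $\bar\omega=\operatorname{tr}\Omega/p$ and $D=\Omega-\bar\omega I$. The matrix $D$ is traceless and $T(\bar\omega I)$ is a multiple of $I$. Therefore

$$h\|D\|_F^2=\langle T(\Omega)-T(\bar\omega I),D\rangle=\int_0^1\mathcal H(\bar\omega I+tD)[D]\,dt .$$

The least eigenvalue of $\bar\omega I+tD$ is $\lambda_t=\bar\omega-t(\bar\omega-1)\le\kappa$. By (4),

$$\mathcal H(\bar\omega I+tD)\preceq\mathcal H(\lambda_tI)\preceq\frac\kappa{\lambda_t}\mathcal H(\kappa I).$$

Since $\bar\omega-1\ge\rho(\kappa-1)$, integration gives

$$h\le a\,\frac{\kappa\log\bar\omega}{\bar\omega-1}\le Ca\log\kappa. \tag{15}$$

In particular, $a>0$.

*The gradient noise is large.* Write $b=(\sqrt\kappa\,g,b_2)$, with $g$ and $b_2$ standard normal. The matrix $Z_2$ has full row rank almost surely. Define

$$u=(g,0),\qquad v=(0,Z_2^+Z_1g),\qquad \zeta=\tfrac12(uv^\top+vu^\top)\in\mathcal U_\times .$$

Then $Zu=Zv$, so $\zeta-uu^\top\in\mathcal N_Z$. Consequently $H_Z(\Omega)\zeta=H_Z(\Omega)uu^\top$. Since $\zeta$ is even in $b$, (3) gives

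$$\mathbb E\langle\xi,\zeta\rangle=\mathbb E\langle\Omega-bb^\top,H_Z(\Omega)uu^\top\rangle=-\kappa\,\mathbb E\,\mathcal H[uu^\top-\Pi].$$

The last step uses the independence of $Z$ and $b$, and the identity $\mathbb E[\Omega-bb^\top\mid g]=\kappa(\Pi-uu^\top)$.

By (4), $\mathcal H\succeq\mathcal H(\kappa I)$. The component of $uu^\top$ in $\mathcal U_1$ has mean squared norm $(k-1)(k+2)$. Hence

$$|\mathbb E\langle\xi_\times,\zeta\rangle|\ge\kappa a(k-1)(k+2).$$

On the other hand, Lemma C.1 gives

$$\mathbb E\|\zeta\|_F^2=\tfrac12\mathbb E|u|^2|v|^2=\frac{k(k+2)\,n}{2(m-n-1)}\le Cp^2 .$$

By Cauchy–Schwarz, $\mathbb E\|\xi_\times\|_F^2\ge c\kappa^2a^2p^2$. Inserting this and (15) into (14) proves (ii).

**Proof of Part (iii).** The logarithmic mean is at least the geometric mean. So (11) gives

$$\mathcal G[\Delta]\le2\,\mathbb E\|\tilde Z\Delta\tilde Z^\top\|_F^2\le2\|\Delta\|_F^2. \tag{16}$$

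Next, $1/m_{ij}=\int_0^1\{(1-t+tw_i)(1-t+tw_j)\}^{-1}dt$. Put $\Omega_t=(1-t)I+t\Omega$, so that $W(\Omega_t)=(1-t)I+tW$. Then (11) gives

$$\mathcal H=2\int_0^1\mathcal I_{\Omega_t}\,dt,$$

where $\mathcal I_{\Omega_t}$ is the Fisher information at $\Omega_t$. Apply Lemma B.1 with $1-t+t\kappa$ in place of $\kappa$, and integrate:

$$\mathcal H[\Delta]\ge c\Big(\frac{\|\Delta_{11}\|_F^2}\kappa+\frac{\log\kappa}\kappa\|\Delta_{12}\|_F^2+\|\Delta_{22}\|_F^2\Big),\qquad |\langle\Pi,\mathcal H(I-\Pi)\rangle|\le\frac{Cp}\kappa. \tag{17}$$

By (16) and (17), the spaces $\mathcal U_1$ and $\mathcal U_2$ each contribute at most $Cp^2$ to $\mathbb E\|\delta\|_\Omega^2$. The space $\mathcal U_\times$ contributes at most $Cp^2\kappa/\log^2\kappa$.

On $\mathcal U_0$, use the orthonormal basis $\Pi/\sqrt k$, $(I-\Pi)/\sqrt m$. Let $\delta_1,\delta_2$ be the coordinates of $\delta$, and let $\xi_0$ be the component of $\xi$. The first bound in (17) gives $|\delta_1|\le C\kappa\|\xi_0\|_F$. The second row of $\mathcal H\delta=-\xi$ then gives

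$$c|\delta_2|\le\|\xi_0\|_F+C|\delta_1|/\kappa\le C\|\xi_0\|_F .$$

So $\mathcal U_0$ contributes at most $C$. We conclude that $\mathcal E_{\log}\le(C/p)\,\mathbb E\|\delta\|_\Omega^2\le Cp\kappa/\log^2\kappa$.

**Proof of Part (iv).** Write $V=V(\Omega)$. Here $\xi=2Z^\top(V-yy^\top)Z$, and by Lemma C.1,

$$\mathcal H[\Delta]=2\,\mathbb E\|Z\Delta Z^\top\|_F^2=\frac{2n}{p^2}\big\{(n+1)\|\Delta\|_F^2+(\operatorname{tr}\Delta)^2\big\}.$$

Also $\mathcal G[\Delta]\le8\,\mathbb E(\|V\|^2\|Z\|^4)\|\Delta\|_F^2\le C\kappa^2\|\Delta\|_F^2$. Thus $\mathbb E\|\delta\|_F^2\le Cp^2\kappa^2$, and Lemma B.1 gives the upper bound.

For the lower bound, let $z_i$ be the columns of $Z$ and take $k<i<j$. Then

$$\mathbb E\xi_{ij}^2\ge4\,\mathbb E(z_i^\top Vz_i)(z_j^\top Vz_j)\ge4\kappa^2\,\mathbb E\big(\|Z_1\|_F^2/p\big)^2\ge4\kappa^2(kn/p^2)^2 .$$

So $\mathbb E\delta_{ij}^2\ge\kappa^2k^2/(n+1)^2\ge\rho^2\kappa^2$. These entries belong to $\mathcal U_2$, and their number is of order $p^2$. Lemma B.1 gives $\mathcal E_{\rm mom}\ge cp\kappa^2$. ∎

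### B.4 Proof of Theorem 3.3

Stack the tasks, so that $W(A)$ is an $N\times N$ block diagonal matrix and $z\sim N(0,W)$, with $W=W(\Omega)$. Let $Q$ be the objective and $\mathcal K=\{A:I\preceq A\preceq\kappa I\}$. For $A\in\mathcal K$, put $\Lambda=\log W(A)-\log W$. Then

$$Q(A)-Q(\Omega)=D(A)-(z^\top\Lambda z-\operatorname{tr}W\Lambda),\qquad D(A)=\operatorname{tr}\big(W(A)-W-W\Lambda\big).$$

Let $(w_i,u_i)$ and $(w_j',u_j')$ be the eigenpairs of $W$ and $W(A)$. All these eigenvalues lie in $[1,\kappa]$. Put $q_{ij}=(u_i^\top u_j')^2$ and $x_{ij}=\log(w_j'/w_i)$. Let $\mathrm{KL}(A)$ be the sum in the theorem, evaluated at $A$. Then

$$D(A)=\sum_{ij} q_{ij}w_i(e^{x_{ij}}-1-x_{ij}),\qquad \operatorname{tr}W\Lambda^2=\sum_{ij} q_{ij}w_ix_{ij}^2,$$

$$2\,\mathrm{KL}(A)=\sum_{ij} q_{ij}(e^{-x_{ij}}-1+x_{ij}).$$

Apart from the weights $q_{ij}$, the terms of $D$ and $2\,\mathrm{KL}$ are the Bregman divergences of $w\log w$ and $-\log w$. Their second derivatives satisfy $1/w\ge1/w^2$ on $[1,\kappa]$. Hence $2\,\mathrm{KL}(A)\le D(A)$.

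Let $\tau=\kappa(2+\log\kappa)$ and $B=W^{1/2}\Lambda W^{1/2}$. We have $\|B\|\le\tau$. The elementary inequality $x^2\le(2+|x|)(e^x-1-x)$ gives

$$\|B\|_F^2\le\kappa\operatorname{tr}W\Lambda^2\le\tau D(A).$$

Apply Lemma C.2 with $\lambda=1/(4\tau)$. For each fixed $A$, with probability at least $1-e^{-s}$,

$$Q(A)-Q(\Omega)\ge\tfrac12D(A)-4\tau s. \tag{18}$$

Take an operator-norm net of $\mathcal K$ with mesh $1/(\kappa N)$ and at most $(3\kappa^2N)^{p^2}$ points. With probability at least $1-e^{-t}$, (18) holds on the whole net with $s=t+p^2\log(3\kappa^2N)$. By Lemma C.2, we also have $|z|^2\le\kappa(2N+4t)$ with probability at least $1-e^{-t}$.

The maps $W(\cdot)$ and $\log W(\cdot)$ are 1-Lipschitz on $\mathcal K$ in operator norm, since $\|\tilde Z\|\le1$ and $W(\cdot)\succeq I$. So the net point $A$ nearest to $\hat\Omega$ satisfies

$$Q(A)-Q(\Omega)\le Q(A)-Q(\hat\Omega)\le\frac{N+|z|^2}{\kappa N}\le3+4t,\qquad D(\hat\Omega)\le D(A)+2 .$$

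By (18), $D(\hat\Omega)\le8\tau s+8t+8$. The theorem follows. ∎

## C Auxiliary Results

**Theorem C.1.** *Let $d\ge2$, and let $U\subset\mathbb R^d$ be open and connected.*

*(a) (Beltrami; see Matveev, 2006.) A Riemannian metric on $U$ whose geodesics lie on straight lines has constant sectional curvature.*

*(b) (Shiffman, 1995.) A continuous injection $U\to\mathbb R^d$ that maps the intersection of $U$ with each line into a line is the restriction of a projective transformation.*

**Lemma C.1.** *Let $G$ be an $r\times s$ matrix with i.i.d. $N(0,1)$ entries, and let $\Delta\in\mathbb S_s$. Then*

$$\mathbb P(\|G\|\ge\sqrt r+\sqrt s+t)\le e^{-t^2/2}\quad(t\ge0),\qquad \mathbb E\|G\Delta G^\top\|_F^2=r(r+1)\|\Delta\|_F^2+r(\operatorname{tr}\Delta)^2 .$$

*If $r-s\ge4$ and $t\ge1$, then*

$$\mathbb E(G^\top G)^{-1}=\frac{I}{r-s-1},\qquad \mathbb P\Big(\|G^+\|\ge\frac{e\sqrt r}{r-s+1}\,t\Big)\le t^{-(r-s+1)} .$$

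The last bound is from Halko, Martinsson and Tropp (2011, Proposition 10.4). The others are standard facts about Gaussian and Wishart matrices.

**Lemma C.2.** *Let $g$ be standard normal, let $B$ be symmetric, and suppose $|\lambda|\,\|B\|\le1/4$. Then*

$$\log\mathbb E\exp\{\lambda(g^\top Bg-\operatorname{tr}B)\}\le2\lambda^2\|B\|_F^2 .$$

This follows by diagonalizing $B$ and using $-s-\tfrac12\log(1-2s)\le2s^2$ for $|s|\le1/4$.
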